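# Empirical likelihood confidence intervals for line transect density estimation from a fixed population

Claude

*Autonomous unpublished manuscript*

## Summary

Kernel-based empirical likelihood intervals for line transect surveys treat the sighting distances as an independent sample. We determine when random placement of the transects justifies this, with no stochastic model for the positions of the animals. The population is a fixed set, restricted only by bounds on its overall density and a weak condition on local crowding. We assume conditionally independent detections with a common detection function, an undersmoothing bandwidth $h$, and a diverging number $k$ of transects with independent uniform centres. Let $\bar n$ be the expected number of sightings, with $\bar nh\to\infty$. For independent uniform bearings, Wilks' theorem holds for all such populations if and only if $k/(\bar nh)^{1/2}\to\infty$. For a common uniform bearing, it holds for all of them if and only if $k/(\bar nh)\to\infty$. The main tool is a Szemerédi–Trotter inequality for thin rectangles and separated points, which has the sharp exponent and loses only a constant factor.

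*Some key words:* Coverage accuracy; Design-based inference; Empirical likelihood; Incidence geometry; Kernel method; Line transect; Wilks' theorem.

## 1. Introduction

Let $X_1,\ldots,X_n$ be the perpendicular distances of the schools sighted along transects of total length $L$, and let $f$ be their density. The number of schools per unit area is $D=E(n)f(0)/(2L)$, and a kernel estimator of $f(0)$ is
$$\hat f(0)=(nh)^{-1}\sum_{i=1}^nK(X_i/h).$$
Chen (1996) constructed empirical likelihood intervals for the value of a density and applied them to an aerial survey of tuna. His theory, like that of Mack & Quang (1998), takes the distances to be independent. Its effective sample size is $nh$, and the number of transects plays no part.

What a surveyor randomises, however, is the position of the transects. This makes each distance uniform before detection, but it does not make the distances independent: all those on one transect are determined by its centre and bearing. Barry & Welsh (2001) examined the gap between the design-based and model-based versions of distance sampling. Later design-based work includes variance estimation for the encounter rate (Fewster et al., 2009) and efficiency bounds for parametric approximations to $f$, with transects as the independent units (Baer, Thomas & Buckland, 2025).

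A shrinking bandwidth raises a different question. In time series, a narrow window removes the effect of dependence under mixing conditions (Robinson, 1983; Hart, 1996). A fixed population has no mixing property, and a narrow window magnifies the effect of schools that lie in a row. A transect of length $\ell$ yields on average about $\ell h$ distances below $h$, but it can yield about $\ell$. Bounding each transect by this maximum gives a central limit theorem only when the number of transects $k$ greatly exceeds $(n/h)^{1/2}$.

We show that the true threshold, for independently oriented transects, is $(nh)^{1/2}$. Above it, Chen's interval is valid without modification for every population satisfying condition (iv) below, whatever its trends or long-range order. Below it, even evenly spread populations can cause undercoverage at high confidence levels.

The reason is geometric: no set of separated points can have many nearly collinear rows. For exact lines this follows from the theorem of Szemerédi & Trotter (1983). For thin rectangles, Guth, Solomon & Wang (2019) proved, in dual form, a bound that loses a factor $(\ell/h)^\varepsilon$ both in its size and in its range of validity. An exact threshold cannot tolerate those factors, and we remove them.

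Section 2 describes the survey and expands the likelihood ratio. The geometric inequality is stated in § 3, and the thresholds are obtained in § 4. Section 5 bounds the coverage error, and § 6 treats abundance. The longer proofs are in the appendices.

## 2. Empirical likelihood for a fixed population

The schools occupy fixed points $z_1,\ldots,z_N$ in the plane. The survey region has area $A$, and $D=N/A$. To avoid edge effects, the region contains every point within $\ell/2+1$ of a school.

There are $k$ transects of length $\ell$, so $L=k\ell$. Their centres are independent and uniform on the region. Their bearings are uniform on $[0,\pi)$ and independent of the centres. In the *independent design* the bearings are mutually independent. In the *parallel design* they are all equal.

For a transect with centre $y$ and bearing $\theta$, let $a_i$ and $x_i$ be the coordinates of $z_i-y$ along and across it. School $i$ is sighted with probability $g(|x_i|)I(|a_i|\le\ell/2)$, where $I$ is the indicator function, and $|x_i|$ is then recorded. Given the transects, all these events are independent. Put
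$$f(x)=\frac{g(x)}{\int_0^\infty g},\qquad \bar n=E(n)=\frac{2DL}{f(0)},\qquad u=\int_0^1K(t)f(ht)\,dt.$$
Let $d_i$ be the distance from school $i$ to its nearest neighbour. Let $\nu_i$ be the number of schools within unit distance of it, itself included.

Limits are taken along a sequence of surveys in which $K$ and $g$ are fixed. We assume throughout that:

(i) $K$ is continuous on $[0,1]$ and zero beyond it, $K(0)>0$ and $\int_0^1K=1$;

(ii) $g$ vanishes beyond $1$, and $1-g(x)=O(x)$ as $x\to0$;

(iii) $\ell\ge1$, $k\to\infty$, $h\to0$, $\bar nh\to\infty$ and $\Delta:=(\bar nh)^{1/2}|u-f(0)|\to0$;

(iv) $D$ is bounded away from zero and infinity, and
$$\lim_{s\to0}\ \limsup\ N^{-1}\sum_i\nu_iI(d_i<s)=0.$$

Since $\bar n\asymp L$, condition (iii) does not involve the positions of the schools. If $f(x)=f(0)+O(x^2)$, its last part follows from the usual undersmoothing condition $h=o(\bar n^{-1/5})$.

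Call the populations *separated* if $\min_i d_i$ is bounded away from zero. The crowding condition in (iv) holds for these. By the ergodic theorem, it also holds for almost every realisation, on growing squares, of any stationary ergodic simple point process with locally finite second moments. Some such condition is needed, since replacing each school by two coincident schools doubles the variance relative to its nominal value. Separating the schools with $d_i<s$ from the others shows that (iv) implies $\sum\nu_i=O(N)$.

Chen's log empirical likelihood ratio and interval are
$$l(\vartheta)=-2\sup\Big\{\sum\log(np_i):p_i\ge0,\ \sum p_i=1,\ \sum p_ih^{-1}K(X_i/h)=\vartheta\Big\}$$
and $I_\alpha=\{\vartheta:l(\vartheta)\le c_\alpha\}$, where $\mathrm{pr}(\chi_1^2\le c_\alpha)=\alpha$. Reflection at the origin corresponds to taking $K$ to be twice a symmetric kernel.

Extend functions of distance evenly to the real line. For a given transect, define
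$$T\phi=\sum_iI(|a_i|\le\ell/2)\phi(x_i),\qquad M_b=\sum_iI(|a_i|\le\ell/2,\ |x_i|\le b).$$
Write $m=\ell h$, $\rho_2=\int_0^1K^2$ and $v=2D\rho_2m$, so that $km\asymp\bar nh$. The function
$$\phi_0(x)=\{K(x/h)-hu\}g(x)$$
has integral zero. Let $U_j$ be the value of $U=T\phi_0$ on transect $j$, and put $Y=(kv)^{-1/2}\sum U_j$. Appendix 1 shows that, in either design,
$$l\{f(0)\}=Y^2+o_p(1),\qquad E(Y)=0,\qquad E(Y^2)\to1.\tag{1}$$
Thus empirical likelihood studentises by the correct variance for every population satisfying (iv). In particular,
$$\limsup\mathrm{pr}\{f(0)\notin I_\alpha\}\le1/c_\alpha.\tag{2}$$
It remains to decide when $Y$ is asymptotically normal. Below, $c$ and $C$ denote positive constants that may change from line to line but not along the sequence.

## 3. Schools in a narrow strip

Let $R(y,\theta;\ell,h)$ be the closed rectangle with centre $y$, bearing $\theta$, length $\ell$ and width $h$. Give the placements $(y,\theta)\in\mathbb R^2\times[0,\pi)$ the measure $d\omega=\pi^{-1}dy\,d\theta$. For a given point set, let $\Psi(\ell,h,r)$ be the measure of the placements whose rectangle contains at least $r$ points.

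**Theorem 1.** *There is an absolute constant $C$ such that, for any $N$ points at mutual distances at least $1$, any $\ell,h>0$ and any $r\ge\max(2,16\ell h)$,*
$$\Psi(\ell,h,r)\le CN(\ell h)^2r^{-3}.\tag{3}$$

The proof is in Appendix 2. The square lattice attains the order of the bound, as (A3·3) shows.

For separated populations, rescaling (3) gives
$$\mathrm{pr}(M_h\ge t)\le Cm^2t^{-3}\qquad\{t\ge C\max(1,m)\}.\tag{4}$$
For $m\ge1$, a variance calculation gives only $mt^{-2}$. The extra factor $m/t$ is what yields Lindeberg's condition.

## 4. Asymptotic coverage

**Theorem 2.** *Assume (i)–(iii) and the independent design.*

*(a) The ratio $l\{f(0)\}$ converges in distribution to $\chi_1^2$ for every sequence of populations satisfying (iv) if and only if*
$$k/(\bar nh)^{1/2}\to\infty.\tag{5}$$

*(b) There is $c_0>0$, depending only on $K$ and $g$, with the following property. If $k/(\bar nh)^{1/2}\to0$ and $c_\alpha\ge2$, then some sequence of separated populations satisfying (iv) has*
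$$\liminf\mathrm{pr}\{f(0)\notin I_\alpha\}\ge c_0/c_\alpha.$$

Part (b) shows that, below the threshold, the Chebyshev bound (2) is the best guarantee up to a constant. Since $1-\alpha$ decays exponentially in $c_\alpha$, it implies undercoverage at every sufficiently high level. The populations responsible have exactly one school in each unit cell of a large square.

*Proof of sufficiency.* Condition (5) says that $k/m\to\infty$. Fix $\varepsilon>0$. Write $U=U'+U''$, where $U'$ sums over the schools with $d_i\ge s$ and $U''$ over the rest. By (iv) and Lemma 1 of Appendix 1, applied to the second group, we can fix $s$ so that eventually $E(U''^2)\le\varepsilon m$.

The first group is separated. Hence $|U'|\le C(M_h'+m)$, where its count $M_h'$ satisfies (4). Take $t=\eta(km)^{1/2}$ with $\eta>0$ fixed. Then $t/\max(1,m)\to\infty$, and integrating (4) gives
$$E\{U'^2I(|U'|>t)\}\le Cm^2/t=o(m).$$
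Also
$$U^2I(|U|>2t)\le4U'^2I(|U'|>t)+4U''^2.$$
As $\varepsilon$ is arbitrary, the $U_j$ satisfy Lindeberg's condition, and (1) completes the argument. □

Necessity and part (b) are proved in Appendix 3. Parallel transects have a different threshold.

**Theorem 3.** *Assume (i)–(iii) and the parallel design. Then $l\{f(0)\}$ converges in distribution to $\chi_1^2$ for every sequence of populations satisfying (iv) if and only if $k/(\bar nh)\to\infty$.*

*Proof of sufficiency.* Now $m\to0$. Put $\phi_1(x)=K(x/h)g(x)$. Lemma 1 gives
$$E\{M_h(M_h-1)\}=o(m),\qquad E(U-T\phi_1)^2\le Ch^2E(M_1^2)\le Cm^2=o(m).$$
Both $|(T\phi_1)^2-T(\phi_1^2)|$ and $(T\phi_1)^2I(|T\phi_1|>\sup|K|)$ are at most $CM_h(M_h-1)$. Moreover $E\{T(\phi_1^2)\mid\theta\}=v\{1+O(h)\}$ for every $\theta$. Therefore, for each $\eta>0$,
$$E|E(U^2\mid\theta)-v|=o(m),\qquad E[U^2I\{|U|>\eta(km)^{1/2}\}]=o(m).$$
Given $\theta$, the $U_j$ are independent with mean zero. Lindeberg's theorem, applied conditionally, shows that $Y$ is asymptotically standard normal. □

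Necessity is again proved in Appendix 3. With Chen's coverage-optimal bandwidth for a second order kernel, $h\asymp\bar n^{-1/3}$, the two thresholds are $\bar n^{1/3}$ and $\bar n^{2/3}$ transects.

## 5. Coverage accuracy

The exponent in (3) also controls the speed of convergence. Put $\beta=(\bar nh)^{1/2}/k$.

**Theorem 4.** *Assume (i)–(iv), the independent design and $\beta\to0$. For separated populations,*
$$\sup_\alpha|\mathrm{pr}\{f(0)\in I_\alpha\}-\alpha|=O\{\beta\log(1/\beta)+(\bar nh)^{-1/2}+h+\Delta^2\}.\tag{6}$$
*If also $\log(1/\beta)=o\{\min(\bar nh,\beta^2/h^2)\}$, then for the square lattice populations of Appendix 3, eventually*
$$\sup_\alpha[\alpha-\mathrm{pr}\{f(0)\in I_\alpha\}]\ge c\beta\{\log(1/\beta)\}^{-3/2}.\tag{7}$$

The proof is in Appendix 4. For example, let $f(x)=f(0)+O(x^2)$, $h=\bar n^{-1/3}$ and $k\asymp\bar n^{1/2}$. The worst error over levels and over populations with separation at least $\frac12$ and $D=\frac14$ is then $\bar n^{-1/6}$, up to logarithms. For independent distances and a fixed level, Chen's error is of order $n^{-2/3}$. The proof of (7) still applies if $c_\alpha$ is multiplied by a nonrandom Bartlett factor $1+o(1)$.

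## 6. Confidence intervals for abundance

Chen obtains an interval for $D$ by multiplying $I_\alpha$ by $n/(2L)$. An alternative is to apply empirical likelihood to the transects. Let $n_j$ be the number of sightings on transect $j$, and $Q_j$ the sum of $K(X_i/h)$ over them. Let $l_T$ be the log empirical likelihood ratio for the mean of the $k$ values $Q_j/(2m)$. Define
$$\tau=\frac{hf(0)}{\rho_2}\,\frac{\mathrm{var}(n_1)}{E(n_1)}.$$

**Theorem 5.** *Assume (i)–(iv), the independent design and (5). Suppose also that $M_1\le C\ell$ for every placement. Then $l_T(D)\to\chi_1^2$ in distribution. If $\tau\to\tau_0<\infty$, then*
$$\mathrm{pr}\{D\in nI_\alpha/(2L)\}\to\mathrm{pr}\{\chi_1^2\le c_\alpha/(1+\tau_0)\}.$$

*Proof.* Write $Q_1=U_1+hun_1+e_1$. The remainder $e_1$ is conditionally centred detection noise, and $E(e_1^2)=O(mh)$ as in Appendix 1. By Lemma 1,
$$\mathrm{cov}(U_1,hn_1)=E\{T\phi_0\,T(hg)\}=o(m).$$
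Hence $\mathrm{var}(Q_1)\sim v(1+\tau)$. Since $hn_1\le Cm=o\{(km)^{1/2}\}$, Lindeberg's condition passes from $U_1$ to $Q_1-E(Q_1)$. Also
$$E(Q_1)-2Dm=2Dm\{u/f(0)-1\}=o\{(m/k)^{1/2}\}.$$

Consider the variables $(Q_j-2Dm)/\{kv(1+\tau)\}^{1/2}$. Their sum is asymptotically standard normal. In probability, their sum of squares tends to one and their largest modulus tends to zero. Lemma 2 of Appendix 1 gives the first assertion.

For the second, apply Lemma 2 to $K(X_i/h)-h\vartheta$ with $\vartheta=2LD/n=f(0)+o_p(1)$. These numbers have sum $\sum(Q_j-2Dm)$ and sum of squares $kv\{1+o_p(1)\}$. Thus $l(\vartheta)\to(1+\tau_0)\chi_1^2$. □

Under these conditions, multiplication by the encounter rate is justified when the index of dispersion of the transect counts is $o(1/h)$. The interval based on $l_T$ needs no such restriction.

## 7. Conclusion

Random placement can replace the assumption of independent distances in kernel-based empirical likelihood. Under (i)–(iv), the number of transects must grow faster than the effective sample size if they are parallel, but only faster than its square root if each has its own random bearing. Neither requirement can be weakened.

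The results are asymptotic. They do not cover equally spaced transects, or detection functions that vary over the region.

## Appendix 1

### *Second moments and the expansion (1)*

For bounded, even, compactly supported $\phi$ and $\psi$, put $G=\phi*\psi$ and $d_{ij}=|z_i-z_j|$. Integrating first over $y$ gives $\int T\phi\,T\psi\,d\omega=\sum_{i,j}\Gamma(d_{ij})$, where
$$\begin{aligned}\Gamma(d)&=\frac2\pi\int_0^{\pi/2}(\ell-d\cos\theta)_+G(d\sin\theta)\,d\theta\\&=\frac2\pi\int_0^dG(x)\{\ell(d^2-x^2)^{-1/2}-1\}_+\,dx,\end{aligned}$$
the second form holding for $d>0$.

Suppose that $G$ vanishes outside $[-b,b]$ and $\int\phi=0$. For $d\ge2b$ we may subtract the constant $(\ell/d-1)_+$ from the last factor, leaving at most $\ell x^2/d^3$. Hence
$$|\Gamma(d)|\le\ell\|G\|_\infty\quad(d\ge0),\qquad|\Gamma(d)|\le\ell b^2\|G\|_1d^{-3}\quad(d\ge2b).\tag{A1·1}$$

**Lemma 1.** *Let $0<h,s\le1\le\ell$, and let $\phi,\psi$ be even and bounded in modulus by $I(|x|\le h)+hI(|x|\le1)$. For any finite point set,*
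$$\Big|\int T\phi\,T\psi\,d\omega-N\ell\int\phi\psi\Big|\le Cm\Big\{\sum\nu_iI(d_i<s)+(h/s+m)\sum\nu_i\Big\},$$
*with $C$ absolute. If $\int\phi=0$, then $h/s+m$ may be replaced by $h/s$.*

*Proof.* The diagonal terms sum to $N\ell\int\phi\psi$. Since
$$|G(x)|\le C\{hI(|x|\le2h)+h^2I(|x|\le2)\},$$
we have $|\Gamma(d)|\le Cm\min(1,h/d)$, and $\Gamma(d)=0$ for $d>\ell+2$. If $\int\phi=0$, then (A1·1) improves the bound to $Cmh/d^3$ for $d\ge1$.

At most $\sum\nu_iI(d_i<s)$ ordered pairs $i\ne j$ have $d_{ij}<s$. For $t\ge1$, at most $Ct^2\sum\nu_i$ pairs have $d_{ij}\le t$. To see this, divide the plane into squares of side $\frac12$ and bound each product of two cell counts by the mean of their squares. Summing over $d_{ij}<s$, over $s\le d_{ij}\le1$, and over dyadic ranges above $1$ proves the lemma. □

For real $W_i$ with $|W_i|\le b$, put $S=\sum W_i$ and $V=\sum W_i^2$, and suppose $V>0$. The log empirical likelihood ratio for mean zero is $l=2\sup_\lambda\sum\log(1+\lambda W_i)$, over those $\lambda$ for which every argument is positive (Owen, 1988, 1990).

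**Lemma 2.** *If $b|\lambda|\le\frac12$, then $l\ge2\lambda S-2\lambda^2V$. If $b|S|\le V/200$, then $|l-S^2/V|\le54b|S|^3/V^2$. If $b|S|>V/200$, then $l\ge cV/b^2$.*

*Proof.* For $b|\lambda|\le\frac12$,
$$\Big|2\sum\log(1+\lambda W_i)-2\lambda S+\lambda^2V\Big|\le2b|\lambda|^3V.$$
This gives the first claim, and $\lambda=\mathrm{sgn}(S)/(400b)$ gives the third. In the second case, with $S\ne0$, the concave objective is zero at $0$ and negative at $\pm3S/V$. Its maximum lies between these points, and the display gives the claim. If $S=0$, then $l=0$. □

To derive (1), take $W_i=K(X_i/h)-hf(0)$. Let $S_j$ and $V_j$ be the contributions of transect $j$ to $S$ and $V$. For $\phi$ and $\psi$ supported in $[-1,1]$, the buffer around the population ensures that
$$E(T\phi\mid\theta)=D\ell\int\phi,\qquad E(T\phi\,T\psi)=A^{-1}\int T\phi\,T\psi\,d\omega.$$
The conditional means do not depend on $\theta$. Thus in both designs the $U_j$ are uncorrelated, as are the $V_j$.

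Lemma 1 and (iv) give $E(U^2)\sim v$. For separated populations they give $E(U^2)=v\{1+O(h)\}$. Next,
$$S_1=U_1+h\{u-f(0)\}Tg+e,\tag{A1·2}$$
where $e$ is conditionally centred and, by (ii),
$$E(e^2)=2D\ell\int_0^1\{K(x/h)-hf(0)\}^2g(x)\{1-g(x)\}\,dx=O(mh).$$
Summed over transects, the middle term of (A1·2) has mean modulus $\Delta(\bar nh)^{1/2}$. Hence $S/(kv)^{1/2}=Y+o_p(1)$.

Finally, $E(V_1)=v\{1+O(h)\}$ and $V_1\le C(M_h+hM_1)$. Lemma 1 gives $E(V_1^2)\le C(m+m^2)$, so
$$\mathrm{var}\{V/E(V)\}\le C\{k^{-1}+(km)^{-1}\}.\tag{A1·3}$$
Lemma 2 now yields (1).

## Appendix 2

### *Derivation of the incidence bound (3)*

Step 1 adapts the high–low decomposition of Guth et al. (2019), and Step 2 uses the two-ends idea of Wolff (1995). We arrange them so that every appeal to another scale carries a small coefficient. The best constants then bound themselves, and no loss accumulates across scales.

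Identify a placement with its rectangle, and call it *rich* if it contains at least $r$ points. Write $m=\ell h$. Since $\Psi$ is symmetric in $\ell$ and $h$, we may take $h\le\ell$.

By packing, an $\ell\times h$ rectangle holds at most $2(\ell+1)(h+1)$ points, and $\sum_{j:0<d_{ij}\le t}d_{ij}^{-1}\le Ct$. A rectangle containing two given points at distance $d$ has its bearing in an arc of length at most $\pi h/d$. Hence
$$\omega(\text{rectangles containing both points})\le\ell h^2/d.\tag{A2·1}$$
Summing over pairs with $d\le2\ell$ gives
$$\Psi(\ell,h,2)\le CNm^2.\tag{A2·2}$$

Fix the point set. Let $H_1$ be the supremum of $\Psi r^3/(Nm^2)$ over $m\le1$ and $r\ge2$. Let $H_2$ be its supremum over $m>1$ and $r\ge16m$. Both are finite by (A2·2), because $\Psi=0$ for $r>N$. We must bound them by absolute constants. We shall twice use the fact that, if $\omega(F\ge t)\le at^{-3}$ for all $t\ge t_0$, then
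$$\int F^2I(F\ge t_0)\,d\omega\le3a/t_0.\tag{A2·3}$$

**Step 1: $H_2\le C(1+H_1)$.** Let $m>1$ and $r=\lambda m$, with $\lambda\ge16$. If $h\ge1$, packing gives $\Psi=0$. So assume $h<1<\ell$.

For $\phi(x)=I(|x|\le h/2)-hI(|x|\le\frac12)$, a rich placement has $T\phi\ge r-8m\ge r/2$. Lemma 1 therefore gives $\Psi\le CNm/r^2$. This suffices when $\lambda\le1200$, so suppose $\lambda>1200$.

Put $J_1=40000$. Call a placement *crowded* if $R(y,\theta;5\ell,5J_1h)$ contains at least $J_1r/3$ points. By the definition of $H_2$, the crowded placements have measure at most
$$H_2N(25J_1m)^2(J_1r/3)^{-3}\le\tfrac12H_2Nm^2r^{-3}.\tag{A2·4}$$

Fix a bearing $\theta_0$, and define
$$F(y)=\sum_iI\{y\in R(z_i,\theta_0;1/h,h)\},\qquad F^*=F\,I(F>\lambda/27).$$
Thus $F(y)$ counts the points in a rectangle of unit area centred at $y$. If $|\theta-\theta_0|\le h^2$, modulo $\pi$, then
$$R(0,\theta_0;1/h,h)\subset R(0,\theta;2\ell,2h).$$

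Consider a rich, uncrowded placement with such a bearing. The average of $F$ over $R(y,\theta;3\ell,3h)$ is at least $\lambda/9$. Its average over $R(y,\theta;3\ell,3J_1h)$ is at most $\lambda/27$. Write the first average minus the second as $F*\psi_\theta(y)$. Since $0\le F-F^*\le\lambda/27$,
$$F^**\psi_\theta(y)\ge\lambda/27.$$

The cross-track profile of $\psi_\theta$ has integral zero, modulus at most $C/m$, and support of length at most $Ch$. By (A1·1), its pair function satisfies $|\Gamma(d)|\le Cm^{-1}\min(1,h^3/d^3)$. The integral of this bound over the plane is at most $Ch/\ell$. Young's inequality gives
$$\int\{F^**\psi_\theta(y)\}^2d\omega=\iint F^*(z)F^*(z')\Gamma(|z-z'|)\,dz\,dz'\le C(h/\ell)\|F^*\|_2^2.$$
So the rich, uncrowded placements with $|\theta-\theta_0|\le h^2$ have measure at most $C\lambda^{-2}(h/\ell)\|F^*\|_2^2$.

Now integrate over $\theta_0$. Each placement receives weight $2h^2$, while (A2·3) gives $\int\|F^*\|_2^2\,d\theta_0\le CH_1N/\lambda$. The rich, uncrowded placements therefore have total measure at most
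$$CH_1N/(\lambda^3m)=CH_1Nm^2r^{-3}.$$
With (A2·4), this proves $H_2\le C+\frac12H_2+CH_1$, as required.

**Step 2: a bound for $H_1$.** Let $m\le1$, so that $h\le1$. By (A2·2) we may assume $r>16$. If $\Psi>0$, packing then implies $\ell>3$, $r\le8\ell$ and $rh/\ell\le3$.

Put $J_2=288$. Call a rectangle *concentrated* if a subrectangle of full width and length $2\ell/J_2$ contains at least $r/2$ points. Such a subrectangle lies in one of $J_2$ prescribed translates of a $(3\ell/J_2)\times h$ rectangle. The concentrated placements thus have measure at most
$$J_2\Psi(3\ell/J_2,h,r/2)\le\tfrac14H_1Nm^2r^{-3}.\tag{A2·5}$$

Let $\mathcal E$ be the set of the other rich placements. Each contains at least $r^2/2$ ordered pairs of points more than $\ell/J_2$ apart. By (A2·1), for any region $P$ containing $|P|$ points,
$$\omega(R\in\mathcal E:R\subset P)\le Ch^2r^{-2}|P|^2.\tag{A2·6}$$
Let $R^+$ be the $5\ell\times5rh$ rectangle with the same centre and bearing as $R$. For a constant $J_3\ge3600$, call $R\in\mathcal E$ *heavy* if $|R^+|\ge J_3r$, and *light* otherwise.

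*Heavy placements.* The placements $P$ of a $15\ell\times15rh$ rectangle that contain $R^+$ have measure at least $c(rh)^2$. Indeed, the centre may move by $\ell$ along $R$ and by $rh$ across it, and the bearing may change by $rh/(9\ell)$. Fubini's theorem, (A2·6) and (A2·3) give
$$\begin{aligned}c(rh)^2\,\omega(\text{heavy})&\le Ch^2r^{-2}\int|P|^2I(|P|\ge J_3r)\,d\omega(P)\\&\le Ch^2r^{-2}(H_1+H_2)N(rm)^2/(J_3r).\end{aligned}$$
The definitions of $H_1$ and $H_2$ apply because $P$ has area $225rm$ and $J_3r\ge\max(2,16\times225rm)$. Thus
$$\omega(\text{heavy})\le CJ_3^{-1}(H_1+H_2)Nm^2r^{-3}.\tag{A2·7}$$

*Light placements.* If $R$ and $R'$ share a point and their bearings differ by at most $rh/\ell$, then $R'\subset R^+$. By (A2·6), the light placements that contain a given point and have bearings in a given arc of length $rh/\ell$ therefore have measure at most $CJ_3^2h^2$.

Cut a rich rectangle into $\lfloor r/2\rfloor$ equal pieces along its length. At least $r/2$ pairs of points share a piece, and each such pair is at a distance $d\le11\ell/r$. A given pair of this kind confines the bearing to at most $C\ell/(rd)$ arcs of length $rh/\ell$. Consequently
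$$\frac r2\,\omega(\text{light})\le CJ_3^2h^2\,\frac\ell r\sum_{0<d_{ij}\le11\ell/r}d_{ij}^{-1}\le CJ_3^2Nm^2r^{-2}.\tag{A2·8}$$

Combining (A2·5), (A2·7) and (A2·8), we obtain
$$H_1\le\tfrac14H_1+CJ_3^{-1}(H_1+H_2)+CJ_3^2,$$
where $C$ does not depend on $J_3$. Substitute Step 1 and take $J_3$ to be a sufficiently large absolute constant. This bounds $H_1$, and hence $H_2$, and proves Theorem 1. □

## Appendix 3

### *Periodic populations and necessity of the thresholds*

Let $q\ge1$ be an integer. For each $b\in\{0,\ldots,q-1\}^2$, choose $\zeta_b\in b+[0,\frac12]^2$. The population consists of the points of the cosets $\zeta_b+q\mathbb Z^2$ in $[0,a)^2$, where $a\ge10\ell$ is an integer. The survey region is the concentric square of side $2a$. The separation is at least $\frac12$, and $D=\frac14$. The case $q=1$ is the square lattice.

Call a transect *central* if its centre lies in the concentric square of side $a/2$. This has probability $1/16$, and the strip searched then lies within the populated square. Let $U^{(b)}$ be the contribution of coset $b$ to $U$, and put $\kappa=K(0)/16$.

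**Lemma 3.** *Let $\Lambda$ be sufficiently large, $\Lambda h$ sufficiently small, and $B:=\Lambda m/q^2\ge4$. There is a set of resonant bearings, not depending on the $\zeta_b$, with probability at least $c/(\Lambda B)$. For each resonant bearing,*
$$\mathrm{pr}(U^{(b)}\ge\kappa B)\ge c/\Lambda,\qquad\mathrm{pr}(U^{(b)}\le0)\ge\tfrac12.$$
*These probabilities refer either to uniform $\zeta_b$ and a fixed central transect, or to fixed $\zeta_b$ and a uniform central centre. The constants depend only on $K$ and $g$.*

*Proof.* Choose $\delta\in(0,1)$ so that $K(x/h)g(x)\ge8\kappa$ for $|x|\le\delta h$ and all small $h$. Put $p_0=q/(\Lambda h)$. Call a bearing resonant if it is within $\delta h/(2\ell)$ of the direction of a primitive integer vector $p$ with $p_0\le|p|\le2p_0$.

There are at least $cp_0^2$ such directions. Any two differ by at least $1/(4p_0^2)=\Lambda Bh/(4\ell)$. The arcs are therefore disjoint, and their probability is at least $cp_0^2h/\ell=c/(\Lambda B)$.

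A coset lies on rows parallel to $p$, with spacing $q/|p|\in[\Lambda h/2,\Lambda h]$. Within a row, its points are $q|p|$ apart. So each row has between $B/4$ and $2B$ points alongside the transect. Their cross-track coordinates differ by at most $\delta h/2$ from the row's offset at the transect centre.

At most $C/(\Lambda h)$ rows meet the strip $|x|\le1$. The coset's contribution to $huTg$ thus lies between $0$ and $CB/\Lambda\le\kappa B$.

Let $x_0$ be the offset of the nearest row. Call the event $|x_0|\le\delta h/2$ a *hit*. On a hit, exactly one row meets $|x|\le h$, and it contributes at least $2\kappa B$ to $T\phi_1$. Hence $U^{(b)}\ge\kappa B$. If $|x_0|>2h$, no row meets $|x|\le h$, and $U^{(b)}\le0$.

Under either randomisation, $x_0$ is the reduction of a variable with bounded unimodal density, modulo a period of order $\Lambda h$. Its density is therefore uniform up to a factor $1+O(\Lambda h)$. This gives both probabilities. □

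We use the following form of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose that each of $J$ independent variables gives probability at most $1-\gamma$ to every closed interval of length $w$. Then, for $t\ge w$, their sum gives probability at most $Ct/\{w(J\gamma)^{1/2}\}$ to every interval of length $t$. In particular, when $J\gamma$ is large,
$$\mathrm{pr}\{|\text{sum}|>cw(J\gamma)^{1/2}\}\ge\tfrac12.\tag{A3·1}$$

In the independent design, put $\xi_j=U_j/(kv)^{1/2}$. The events
$$\{|\xi_j|>t,\ \max_{i\ne j}|\xi_i|\le t,\ |Y-\xi_j|\le t/2\}\qquad(j=1,\ldots,k)$$
are disjoint. Independence and Chebyshev's inequality give
$$\mathrm{pr}(|Y|>t/2)\ge k\,\mathrm{pr}(|\xi_1|>t)\{1-5E(Y^2)/t^2\}.\tag{A3·2}$$

*Proof of Theorem 2(b).* Here $k/m\to0$. Fix a large $\Lambda$, and put $t=3c_\alpha^{1/2}$ and $q=\lfloor c_1t^{-1}(m/k)^{1/2}\rfloor$. Then $q\to\infty$ and $B\to\infty$.

Choose the $\zeta_b$ independently and uniformly. For a central resonant transect, Lemma 3 and (A3·1), with $J=q^2$, give $|U|>cBq\ge cm/q$ with probability at least $\frac12$. By averaging, some fixed choice of the $\zeta_b$ has
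$$\mathrm{pr}(|U|>cm/q)\ge cq^2/m.$$
For a sufficiently small constant $c_1$, this implies $k\,\mathrm{pr}(|\xi_1|>t)\ge c/t^2$. Since $t^2\ge18$, the result follows from (A3·2) and (1). □

*Necessity in Theorem 2(a).* If (5) fails, pass to a subsequence on which $k/m$ has a finite limit. If the limit is zero, use part (b) with $\alpha$ such that $c_0/c_\alpha>1-\alpha$.

Otherwise $m\to\infty$, and we take $q=1$. Lemma 3 gives
$$\mathrm{pr}(\text{central resonant hit})\ge c/(\Lambda^3m)=cm^2/B^3.\tag{A3·3}$$
On this event $M_h\ge B/4$ and $U\ge\kappa\Lambda m$. By (A3·2), $\liminf\mathrm{pr}(|Y|>c\Lambda)\ge c\Lambda^{-3}$ for every large fixed $\Lambda$. This contradicts $Y^2\to\chi_1^2$. □

*Necessity in Theorem 3.* Pass to a subsequence on which $m\to m_0\in(0,\infty]$. Take $q=1$ and a large fixed $\Lambda$. Given a resonant bearing, apply (A3·1) to the $k$ independent variables $U_j$, with $w=\kappa B/2$ and $\gamma=c/\Lambda$. This gives
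$$\mathrm{pr}(Y^2>c\Lambda m)\ge c/(\Lambda^2m).$$
If $m_0<\infty$, this contradicts the exponential tail of $\chi_1^2$ for large $\Lambda$. If $m_0=\infty$, it shows that $Y^2$ is not uniformly integrable. But $Y^2\to\chi_1^2$ and $E(Y^2)\to1$ would together imply uniform integrability. □

## Appendix 4

### *Derivation of the coverage bounds (6) and (7)*

Use $S$ and $V$ as in Appendix 1. Put
$$\sigma^2=E(V),\qquad\eta=V/\sigma^2-1,\qquad\epsilon=k^{-1/2}+(km)^{-1/2},\qquad z=c_\alpha^{1/2}.$$
Then $\sigma^2\asymp km$, $\beta\asymp(m/k)^{1/2}$ and $\epsilon\le C\{\beta+(\bar nh)^{-1/2}\}$.

*Upper bound.* By monotonicity in $\alpha$, it suffices to treat $z^2\le4\log(1/\epsilon)$. By (A1·3), $\eta^2\le\epsilon$ except with probability $O(\epsilon)$. When $\eta^2\le\epsilon$, Lemma 2 places the event $l\{f(0)\}\le z^2$ between the two events
$$|S|/\sigma\le z(1+\eta/2)\pm Cz(1+z)\epsilon.\tag{A4·1}$$
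It is therefore enough to approximate the distributions of $S/\sigma\pm z\eta/2$. By (A1·2) and (A1·3), these have common mean $\mu=O(\Delta)$ and variances $1+O\{h+(1+z)\epsilon\}$.

After centring, each is $\sigma^{-1}$ times a sum of $k$ independent copies of a variable $\xi$, with $E(\xi^2)\le Cm$ and $|\xi|\le C(M_h+m)$. By (4), $\mathrm{pr}(|\xi|>t)\le Cm^2/t^3$ for $t\ge t_0=C\max(1,m)$.

For independent centred variables $Z_j$ with total variance one, the Kolmogorov distance of $\sum Z_j$ from the standard normal is at most $C\sum E\min(Z_j^2,|Z_j|^3)$ (Chen & Shao, 2001). Here that bound is at most
$$Ck\sigma^{-3}[t_0m+m^2\{1+\log(\sigma/t_0)\}]\le C\{(km)^{-1/2}+\beta\log(1/\beta)\}.$$
Because the normal density decays rapidly, the perturbations of the variances and of the limits in (A4·1) change the normal probabilities by $O(h+\epsilon)$, uniformly in $z$. Finally, $\Phi(z-\mu)-\Phi(-z-\mu)=\alpha+O(\Delta^2)$, where $\Phi$ is the standard normal distribution function. This proves (6).

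*Lower bound.* Take $q=1$ and $z^2=4\log(1/\beta)$. Choose $\Lambda$ so that $B=\Lambda m=Jz\sigma$, with $J$ a large constant. The assumptions give $\Lambda\asymp z/\beta\to\infty$, $\Lambda h\to0$ and $z/\sigma\to0$.

By (A3·3), we may choose a set of central resonant hits whose probability $\gamma$ satisfies $k\gamma\asymp\beta/z^3\to0$. Suppose that transect $j$ falls in this set. The proof of Lemma 3, with $f(0)$ in place of $u$, shows that $S_j$ has conditional mean at least $\kappa B$. Its conditional variance and $V_j$ are both at most $CB=o(\sigma^2)$. Hence $S_j\ge\kappa B/2$ with conditional probability tending to one.

Independently, with probability at least $\frac12$, no other transect falls in the set, $|S-S_j|\le4\sigma$ and $V-V_j\le2\sigma^2$. When all these events occur, Lemma 2 with $\lambda=z/\sigma$ gives
$$l\{f(0)\}\ge(\kappa J-6)z^2-8z>2z^2.$$
The events for different $j$ are disjoint, so $\mathrm{pr}[l\{f(0)\}>2z^2]\ge c\beta/z^3$. Since $\mathrm{pr}(\chi_1^2>z^2)\le\beta^2$, this proves (7). □
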